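\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Fourth-Root Law for the Transients of Adaptive Networks Based on the PI Consensus Error Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PI consensus error transformation brings first- and second-order nonlinear agents with unknown control directions to agreement. We determine how far the resulting adaptive closed loop can stray from the nominal linear consensus trajectory as the number $N$ of agents grows. Suppose that the weighted in-degrees, the control gains and their inverses, the initial errors and the initial Nussbaum parameters are uniformly bounded. Then the excursion is $O(N^{1/4})$ on every directed graph, uniformly in the weights, the nonlinearities and any constant communication delays. On undirected graphs without delays it is $O((\ln N)^{1/4})$, and it is independent of $N$ if, in addition, the graphs grow no faster than $\exp(Ar^\alpha)$ with fixed $A$ and $\alpha<4/5$. Closed loops with suitably chosen smooth time-invariant nonlinearities attain both orders and show, for second-order agents, that $4/5$ cannot be increased. The key step is a sharp inequality for an arbitrary directed Laplacian $L$: the energy of the $i$-th row of $Le^{-Lt}$ is at most the in-degree of agent $i$.
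\end{abstract}

\section{Introduction}

A distributed controller is meant to run unchanged on networks of any size. Convergence on each fixed network is not enough for this purpose, because errors may be amplified as they pass from agent to agent. This effect is the subject of string stability theory \cite{Swaroop,Seiler,Besselink} and of the scaling laws for noisy linear consensus \cite{Bamieh,Jadbabaie,Oral}.

Transients are of particular concern when the control directions are unknown, since a Nussbaum gain \cite{Nussbaum} may first push an agent the wrong way. Psillakis \cite{Psillakis} solved the leaderless consensus problem for nonlinear agents with arbitrary unknown directions by means of the PI consensus error transformation, which gives every agent a regulation problem of its own. Related designs cover switching graphs \cite{Wang}, optimal consensus \cite{Tang} and communication delays \cite{Gkesoulis}. In \cite{Psillakis} the positions are bounded through a Jordan decomposition of the Laplacian, so the bound depends on the spectral gap and on the conditioning of the eigenvectors. To our knowledge, the dependence of the transient on the network has not been determined for a controller of this type.

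The design of \cite{Psillakis} has a special feature that suggests a precise question. Its Nussbaum argument involves one agent at a time. The energy of each regulation error therefore has a bound in which neither the graph, nor the neighbors, nor the nonlinearities appear. \emph{How large an excursion can $N$ agents build up together when each has such a fixed energy budget?}

We show that the answer is of order $N^{1/4}$. For bounded in-degrees, the upper bound holds on all directed graphs and for all constant delays, with no change in the control law. On undirected graphs without delays the answer is of order $(\ln N)^{1/4}$, and the dependence on $N$ disappears below the growth exponent $4/5$. Both orders are attained by the nonlinear closed loop itself. For instance, a ring of second-order agents with suitable nonlinearities, started arbitrarily close to agreement and to rest, can throw one of its members to a distance of order $N^{1/4}$.

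The linear map from regulation errors to positions is also the one used in dynamic average consensus \cite{Spanos}. Its discrete-time version occurs in quantized consensus, where mean-square bounds are known for classes of doubly stochastic matrices \cite{Frasca}. On an unbalanced digraph the Euclidean norm need not be a Lyapunov function, but we prove that every row of this map still obeys a sharp $H_2$ bound depending on one in-degree only. The closest result we know is due to Gomilko and Tomilov \cite{Gomilko}. They proved that aperiodic renewal sequences have square-summable increments, which is a statement about one diagonal entry of a Markov kernel. We need the whole row with a uniform constant, and we obtain it by a different method.

Section \ref{sec2} recalls the controller and states the problem. Section \ref{sec3} contains the estimates for the transformation, and Section \ref{sec4} applies them to the closed loop. Worst-case networks are constructed in Section \ref{sec5}, and Section \ref{sec6} concludes.

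\section{Preliminaries}\label{sec2}

\subsection{Graphs and notation}
A directed graph on $N\ge2$ agents is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ listens to agent $j$ if $a_{ij}>0$, and it does so with a constant delay $\tau_{ij}\ge0$. The in-degree is $d_i=\sum_ja_{ij}$. We put
\[
L(s)=\operatorname{diag}(d_i)-[a_{ij}e^{-s\tau_{ij}}],
\]
so that $L=L(0)$ is the Laplacian. The graph is undirected if $a_{ij}=a_{ji}$ for all $i,j$.

\begin{definition}
An undirected graph has growth $(A,\alpha)$, where $A>0$ and $0<\alpha<1$, if for every agent $i$ and every integer $r\ge0$ at most $\exp(Ar^\alpha)$ agents are at graph distance $r$ from $i$.
\end{definition}

We write $\|f\|_2$ for the $L^2(0,\infty)$ norm of a signal and for the $H_2$ norm of its Laplace transform. They agree by the Paley--Wiener theorem:
\begin{equation}\label{PW}
\|f\|_2^2=\sup_{\beta>0}\frac1{2\pi}\int_{\mathbb R}|\hat f(\beta+\mathrm i\omega)|^2d\omega .
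\end{equation}

\subsection{The adaptive controller}
The agents are all of first order,
\begin{equation}\label{first}
\dot x_i=b_iu_i+\theta_i^T\phi_i(x_i),
\end{equation}
or all of second order,
\begin{equation}\label{second}
\dot x_i=v_i,\qquad \dot v_i=b_iu_i+\theta_i^T\phi_i(x_i,v_i).
\end{equation}
The positions $x_i$ are scalar, $b_i\ne0$ and $\theta_i$ are unknown constants, and the regressors $\phi_i$ are known and smooth. Given points $\bar x_i\in\mathbb R$, the PI consensus errors are
\begin{equation}\label{zdef}
z_i=x_i-\bar x_i+\rho\int_0^t\xi_i,\qquad
\xi_i(t)=\sum_ja_{ij}\big(x_i(t)-x_j(t-\tau_{ij})\big).
\end{equation}
If there are delays, the initial histories are continuous for \eqref{first}, and continuously differentiable with $v_i=\dot x_i$ for \eqref{second}. Define
\begin{align*}
e_i&=z_i,&h_i&=\rho\xi_i&&\text{for \eqref{first}},\\
e_i&=\dot z_i+\lambda z_i,&h_i&=\lambda v_i+\rho\dot\xi_i+\lambda\rho\xi_i&&\text{for \eqref{second}}.
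\end{align*}
In both cases $\dot e_i=b_iu_i+\theta_i^T\phi_i+h_i$. With $\mathcal N(\zeta)=\zeta^2\cos\zeta$, the controller is
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=\mathcal N(\zeta_i)(\hat\theta_i^T\phi_i+h_i+\nu e_i),\\
\dot\zeta_i&=e_i(\hat\theta_i^T\phi_i+h_i+\nu e_i),\qquad \dot{\hat\theta}_i=\gamma\phi_ie_i .
\end{aligned}
\end{equation}
The design constants $\rho,\nu,\gamma,\lambda>0$ are fixed throughout. For zero delays, \eqref{ctrl} is the controller of \cite{Psillakis} with a common adaptation gain.

\subsection{Problem formulation}
\begin{assumption}\label{as1}
$d_i\le1$ for all $i$.
\end{assumption}
\begin{assumption}\label{as2}
For a fixed $M\ge1$ and all $i$, we have $1/M\le|b_i|\le M$, and $|z_i(0)|$, $|e_i(0)|$, $|\zeta_i(0)|$, $\|\hat\theta_i(0)-\theta_i\|$ are at most $M$.
\end{assumption}

\begin{remark}
Any other common bound on the in-degrees can be absorbed into $\rho$. We assume no connectivity, no lower bound on the positive weights, and no bound on the delays or the regressors.
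\end{remark}

The \emph{nominal trajectory} $x^\circ$ is the motion that corresponds to $z\equiv0$:
\begin{equation}\label{nominal}
\dot x^\circ_i(t)=-\rho\sum_ja_{ij}\big(x^\circ_i(t)-x_j^\circ(t-\tau_{ij})\big),\qquad x^\circ(0)=\bar x,
\end{equation}
with $x^\circ=x$ for $t<0$. By the maximum principle, its components stay in any interval containing the $\bar x_j$ and the initial histories. Without delays $x^\circ(t)=e^{-\rho Lt}\bar x$. Our objective is to find the worst-case order of the \emph{excursion}
\[
\mathcal X=\max_i\ \sup_{t\ge0}|x_i(t)-x_i^\circ(t)|
\]
under Assumptions \ref{as1}--\ref{as2}.

\begin{remark}
Even a polynomial bound is not evident. Take first-order agents with $\phi_i=0$ on a directed path with unit weights and no delays, and freeze $-b_i\mathcal N(\zeta_i)$ at a value $k>0$. The transfer function between successive agents is
\[
\frac{k\rho(s+\nu)}{s^2+k(\nu+\rho)s+k\nu\rho}.
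\]
It is stable, but its modulus exceeds one at low frequencies if $k<2\rho/(\nu+2\rho)$. These frequencies are then amplified exponentially along the path.
\end{remark}

\section{Energy Estimates for the PI Transformation}\label{sec3}

Let $P(t)$ be the fundamental matrix of \eqref{nominal}, with $P(0)=I$ and $P(t)=0$ for $t<0$. Let $K=\dot P$ on $t>0$. Both matrices are bounded, and
\[
\hat K(s)=S(s)-I,\qquad S(s):=s\big(sI+\rho L(s)\big)^{-1},\qquad \operatorname{Re}s>0 .
\]
The inverse exists by strict diagonal dominance. The difference $\delta=x-x^\circ$ vanishes for $t<0$. By \eqref{zdef} and \eqref{nominal}, it solves the linear Volterra equation
\[
\delta_i(t)+\rho\int_0^t\sum_ja_{ij}\big(\delta_i(t')-\delta_j(t'-\tau_{ij})\big)dt'=z_i(t).
\]
The unique solution is $\delta=z+K*z$. Hence
\begin{equation}\label{basic}
|\delta_i(t)|\le|z_i(t)|+\Gamma_i\max_j\|z_j\|_{L^2(0,t)},\qquad \Gamma_i:=\sum_j\|K_{ij}\|_2 .
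\end{equation}
The following lemma is the main tool for estimating $\Gamma_i$.

\begin{lemma}\label{key}
For all nonnegative weights, all constant delays and every agent $i$,
\begin{equation}\label{H2}
\sum_j\|K_{ij}\|_2^2\le\rho d_i .
\end{equation}
Moreover, for every $a>0$,
\begin{equation}\label{low}
\sum_j\Big\|\frac a{s+a}S_{ij}\Big\|_2^2\le\frac a2 .
\end{equation}
\end{lemma}

\begin{proof}
We absorb $\rho$ into the weights. Suppose first that there are no delays, and let $p_j(t)=[e^{-Lt}]_{ij}$. Then $p$ is a probability vector, $K_{ij}=\dot p_j$, and
\begin{equation}\label{forward}
\dot p_j=-d_jp_j+\sum_la_{lj}p_l .
\end{equation}
The vector $\dot p$ solves the same equation. Therefore the antisymmetric array $W_{jk}=\dot p_jp_k-p_j\dot p_k$ satisfies
\[
\dot W_{jk}=-(d_j+d_k)W_{jk}+\sum_la_{lj}W_{lk}+\sum_la_{lk}W_{jl}.
\]
The function $\Phi=\sum_{j\ne k}|W_{jk}|$ is locally Lipschitz, and almost everywhere
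\[
\dot\Phi\le\sum_{j\ne k}\Big[-(d_j+d_k)|W_{jk}|+\sum_la_{lj}|W_{lk}|+\sum_la_{lk}|W_{jl}|\Big].
\]
Since $\sum_ja_{lj}=d_l$, the brackets sum to zero when the pairs with $j=k$ are included. As $W_{jj}=0$, it follows that
\[
\dot\Phi\le-2\sum_{j,l}a_{lj}|W_{lj}|\le2\sum_{j,l}a_{lj}W_{lj}.
\]
By \eqref{forward},
\[
\sum_la_{lj}W_{lj}=p_j(\ddot p_j+d_j\dot p_j)-\dot p_j(\dot p_j+d_jp_j)=p_j\ddot p_j-\dot p_j^2 .
\]
With $R=\sum_jp_j^2$ we thus obtain $\dot\Phi\le\ddot R-4\sum_j\dot p_j^2$. Now $\Phi\ge0$, $\Phi(0)=2d_i$ and $\dot R(0)=-2d_i$, so
\[
4\int_0^T\sum_j\dot p_j^2\,dt\le4d_i+\dot R(T).
\]
Since $R$ is bounded, $\liminf_{T\to\infty}\dot R(T)\le0$, and \eqref{H2} follows.

In the general case, replace each link with $\tau_{ij}>0$ by a string of $m$ auxiliary nodes without delays. Agent $i$ listens to the first of them with weight $a_{ij}$. Each auxiliary node listens to the next one, and the last to $j$, with weight $m/\tau_{ij}$. The in-degree of $i$ is unchanged. Eliminating the auxiliary nodes shows that the block of the new matrix $S$ on the original agents is the old one with $e^{-s\tau_{ij}}$ replaced by $(1+s\tau_{ij}/m)^{-m}$. This block converges pointwise to $S(s)$ in $\operatorname{Re}s>0$ as $m\to\infty$. Apply the delay-free inequality, discard the auxiliary columns, and use Fatou's lemma on each vertical line in \eqref{PW}. This proves \eqref{H2}.

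Finally, add a node $0$ that listens only to $i$, with weight $a$ and no delay, and to which nobody listens. Then $K_{00}(t)=-ae^{-at}$ has energy $a/2$, and $\hat K_{0j}=\frac a{s+a}S_{ij}$ for every original agent $j$. Thus \eqref{H2} for node $0$ is \eqref{low}.
\end{proof}

\begin{remark}
Equality holds in \eqref{H2} when $i$ listens to a single agent that listens to nobody. The determinants $W_{jk}$ describe two independent copies of a Markov chain that cancel when they meet. This device goes back to Karlin and McGregor \cite{Karlin}. Here the rate of cancellation is used to pay for the energy of $\dot p$.
\end{remark}

The Cauchy--Schwarz inequality and \eqref{H2} give $\Gamma_i\le\sqrt{\rho N}$ under Assumption \ref{as1}. The exponent is halved if that argument is used at low frequencies only.

\begin{lemma}\label{directed}
Under Assumption \ref{as1}, for all constant delays, every agent $i$ and every set $J$ of $n\ge1$ agents,
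\[
\sum_{j\in J}\|K_{ij}\|_2\le15\sqrt\rho\;n^{1/4}.
\]
In particular $\Gamma_i\le15\sqrt\rho\,N^{1/4}$.
\end{lemma}

\begin{proof}
A change of time scale produces the factor $\sqrt\rho$, so let $\rho=1$. Put $Q(s)=I-L(s)$. The matrix $Q(0)$ is stochastic, and for $\operatorname{Re}s>0$
\begin{equation}\label{series}
S(s)=\sum_{m\ge0}\frac{s\,Q(s)^m}{(1+s)^{m+1}},\qquad \big|[Q(s)^m]_{ij}\big|\le[Q(0)^m]_{ij}.
\end{equation}
Take $a=n^{-1/2}$ and write $\hat K=\frac a{s+a}S+\sum_{m\ge0}f_mQ^m$, where
\[
f_0=-\frac a{s+a}-\frac s{(s+a)(1+s)},\qquad f_m=\frac{s^2}{(s+a)(1+s)^{m+1}}\quad(m\ge1).
\]
By \eqref{low}, the Cauchy--Schwarz inequality and \eqref{series},
\begin{equation}\label{split}
\sum_{j\in J}\|K_{ij}\|_2\le\sqrt{na/2}+\sum_{m\ge0}\|f_m\|_2 .
\end{equation}
Bernoulli's inequality gives $(1+\omega^2)^{m+1}\ge(1+m\omega^2/k)^k$ when $m+1\ge k$. Use it with $k=2,3$, together with
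\[
\int_0^\infty\frac{\omega^2d\omega}{(1+\omega^2)^2}=\frac\pi4,\qquad
\int_0^\infty\frac{\omega^4d\omega}{(1+\omega^2)^3}=\frac{3\pi}{16}.
\]
For $m\ge1$ and $m\ge2$ respectively, we get
\begin{equation}\label{erlang}
\Big\|\frac s{(1+s)^{m+1}}\Big\|_2\le m^{-3/4},\qquad
\Big\|\frac{s^2}{(1+s)^{m+1}}\Big\|_2\le2m^{-5/4}.
\end{equation}
Since $|s+a|\ge\max(|s|,a)$, we have $\|f_0\|_2\le\sqrt2$, $\|f_m\|_2\le m^{-3/4}$ for $1\le m\le n$, and $\|f_m\|_2\le2n^{1/2}m^{-5/4}$ for $m>n$. The right side of \eqref{split} is therefore at most $(2^{-1/2}+\sqrt2+4+8)n^{1/4}\le15n^{1/4}$.
\end{proof}

For undirected graphs we use entropy. Entropy increments were used to estimate reversible chains in \cite{Shkolnikov}, and the last step below is the entropy--moment argument of Nash \cite{Nash}.

\begin{lemma}\label{undirected}
Let the graph be undirected and without delays, and let Assumption \ref{as1} hold. Then
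\begin{description}
\item[i)] $\Gamma_i\le C_0\sqrt\rho\,(\ln N)^{1/4}$ with an absolute constant $C_0$;
\item[ii)] if the graph has growth $(A,\alpha)$ with $\alpha<4/5$, then $\Gamma_i\le C(A,\alpha)\sqrt\rho$.
\end{description}
\end{lemma}

\begin{proof}
Let $\rho=1$. We restrict attention to the connected component of $i$, which we may assume has at least two agents. Then $p_j(t)=[e^{-Lt}]_{ij}>0$ and $\dot p(t)\neq0$ for $t>0$. Define
\[
H=-\sum_jp_j\ln p_j,\qquad r_j=\dot p_j/p_j,\qquad F=\sum_jp_jr_j^2>0 .
\]
Note that $F=\sum_jr_j\dot p_j$ and $\dot F=\sum_j(2r_j\ddot p_j-r_j^2\dot p_j)$. Summation by parts over unordered edges gives
\begin{gather*}
F=-\sum_{\{j,k\}}a_{jk}(p_j-p_k)(r_j-r_k),\qquad
\dot F=-\sum_{\{j,k\}}a_{jk}(p_j+p_k)(r_j-r_k)^2,\\
\dot H=\sum_{\{j,k\}}a_{jk}(p_j-p_k)\ln\frac{p_j}{p_k}\ge2\sum_{\{j,k\}}a_{jk}\frac{(p_j-p_k)^2}{p_j+p_k}.
\end{gather*}
Thus $F$ is nonincreasing, and $2F^2\le-\dot F\dot H$ by Cauchy--Schwarz. Since $H(0)=0$,
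\[
\frac1{F(t)}\ge2\int_0^t\frac{dt'}{\dot H(t')}\ge\frac{2t^2}{H(t)} .
\]
We also have $p_j=\sum_m\pi_m(t)[(I-L)^m]_{ij}$ with $\pi_m(t)=e^{-t}t^m/m!$. Another use of Cauchy--Schwarz gives $F\le\sum_m\dot\pi_m^2/\pi_m=1/t$. Therefore, for $T\ge1$,
\[
T^2F(T)\le\Lambda(T):=\min\{T,1+H(T)\}.
\]
As $\sum_j|\dot p_j|\le\sqrt F$, we have $\sum_j\max_{[T,2T]}p_j\le1+T\sqrt{F(T)}\le2\sqrt{\Lambda(T)}$. Hence
\[
\sum_j\|\dot p_j\|_{L^2(T,2T)}\le\Big(\sum_j\max_{[T,2T]}p_j\Big)^{1/2}\Big(\int_T^{2T}F\Big)^{1/2}\le\frac{\sqrt2\,\Lambda(T)^{3/4}}{\sqrt T}.
\]
The interval $[0,1]$ contributes at most $\sum_m\max_{[0,1]}|\dot\pi_m|\le2e$. Consequently
\begin{equation}\label{dyadic}
\Gamma_i\le2e+\sqrt2\sum_{T=1,2,4,\dots}T^{-1/2}\Lambda(T)^{3/4}.
\end{equation}
Statement i) follows from $H\le\ln N$ by splitting the sum at $T=1+\ln N$.

For ii), let $\mu=\sum_jp_j\operatorname{dist}(i,j)$. Since $\sum_{\{j,k\}}a_{jk}(p_j+p_k)\le1$,
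\[
\dot\mu\le\sum_{\{j,k\}}a_{jk}|p_j-p_k|\le\dot H^{1/2},
\]
and so $\mu\le\sqrt{tH}$. The sum $Z=\sum_je^{-2A\operatorname{dist}(i,j)^\alpha}$ is at most $\sum_{r\ge0}e^{-Ar^\alpha}$. The inequalities of Gibbs and Jensen yield
\[
H\le\ln Z+2A\mu^\alpha\le\ln Z+2A(tH)^{\alpha/2}.
\]
Thus $H(t)\le C(A,\alpha)\,t^{\alpha/(2-\alpha)}$ for $t\ge1$. The terms of \eqref{dyadic} are then bounded by a constant times $T^{(5\alpha-4)/(8-4\alpha)}$. This is summable over dyadic $T$ when $\alpha<4/5$.
\end{proof}

\section{Transient Bounds for the Closed Loop}\label{sec4}

\subsection{First-order agents}
We begin by following the constants through the Nussbaum argument of \cite{Psillakis}. Let $[0,t_f)$ be the maximal interval of existence, and put $V_i=\frac12e_i^2+\frac1{2\gamma}\|\hat\theta_i-\theta_i\|^2$. From \eqref{ctrl} we get $\dot V_i=-\nu e_i^2+(1+b_i\mathcal N(\zeta_i))\dot\zeta_i$, so
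\begin{equation}\label{budget}
V_i(t)+\nu\int_0^te_i^2=V_i(0)-\Psi_i(\zeta_i(0))+\Psi_i(\zeta_i(t)),
\end{equation}
where $\Psi_i(\zeta)=\zeta+b_i[(\zeta^2-2)\sin\zeta+2\zeta\cos\zeta]$.

By Assumption \ref{as2}, $V_i(0)-\Psi_i(\zeta_i(0))\le B_0$ for some $B_0=B_0(M,\gamma)$. Choose $\zeta_*\ge M+2$ such that $|\zeta|-(\zeta^2-2)/M<-B_0$ whenever $|\zeta|\ge\zeta_*$. The left side of \eqref{budget} is nonnegative. Hence $\zeta_i$ cannot reach a point with $|\zeta|\ge\zeta_*$ and $\sin\zeta=-\operatorname{sgn}b_i$, and so $|\zeta_i|\le\zeta_*+2\pi$. Returning to \eqref{budget}, we find on $[0,t_f)$
\begin{equation}\label{B}
|\zeta_i|,\quad\|\hat\theta_i-\theta_i\|,\quad|e_i|,\quad|z_i|,\quad\|e_i\|_{L^2},\quad\|z_i\|_{L^2}\ \le B,
\end{equation}
where $B$ depends only on $M$ and the design constants.

By \eqref{basic} and Lemma \ref{directed} the positions are bounded, and then so are the integrals in \eqref{zdef}. All closed-loop states are thus bounded, and $t_f=\infty$. Since $\dot e_i$ is bounded and $e_i\in L^2$, Barb\u alat's lemma gives $z_i=e_i\to0$. A convolution of two $L^2$ functions tends to zero, so $\delta=z+K*z\to0$. Finally, \eqref{basic} gives $\mathcal X\le B(1+\max_i\Gamma_i)$. Together with Lemmas \ref{directed} and \ref{undirected}, this establishes our first result.

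\begin{theorem}\label{thm1}
Let the agents \eqref{first} be controlled by \eqref{ctrl} under Assumptions \ref{as1}--\ref{as2}. Then all signals are bounded and $x(t)-x^\circ(t)\to0$. There is a constant $B$, depending only on $M$ and the design constants, such that
\begin{description}
\item[i)] on every directed graph and for all constant delays,
\[
\mathcal X\le B\big(1+15\sqrt\rho\,N^{1/4}\big);
\]
\item[ii)] on every undirected graph without delays,
\[
\mathcal X\le B\big(1+C_0\sqrt\rho\,(\ln N)^{1/4}\big);
\]
\item[iii)] on every undirected graph without delays that has growth $(A,\alpha)$ with $\alpha<4/5$, $\ \mathcal X\le B(1+C(A,\alpha)\sqrt\rho)$.
\end{description}
\end{theorem}

\subsection{Second-order agents}
Identity \eqref{budget} holds unchanged and bounds $\zeta_i$, $\hat\theta_i-\theta_i$, $e_i$ and $\|e_i\|_{L^2}$. From $\dot z_i=-\lambda z_i+e_i$ we obtain
\[
|z_i|\le M+\lambda^{-1}\sup|e_i|,\qquad \|z_i\|_{L^2}\le M(2\lambda)^{-1/2}+\lambda^{-1}\|e_i\|_{L^2}.
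\]
So \eqref{B} holds with a larger $B$. The positions are bounded by \eqref{basic}, and the velocities by $v_i=e_i-\lambda z_i-\rho\xi_i$. Hence $t_f=\infty$ and $e_i\to0$, which implies $z_i\to0$. The remaining steps are the same, and we arrive at the following.

\begin{theorem}\label{thm2}
All conclusions of Theorem \ref{thm1} hold for the agents \eqref{second} controlled by \eqref{ctrl} under Assumptions \ref{as1}--\ref{as2}.
\end{theorem}

\begin{remark}
The growth with $N$ is not visible in the local errors $\xi_i$. Let $\xi^\circ$ be their nominal values and scale time so that $\rho=1$. By \eqref{series}, the transfer matrix from $z$ to $\xi-\xi^\circ$ is
\[
s(I-S)=\frac s{1+s}I-\frac{s^2}{(1+s)^2}Q-\sum_{m\ge2}\frac{s^2}{(1+s)^{m+1}}Q^m .
\]
The first two terms have uniformly bounded peak-to-peak gains. The $H_2$ norms of the remaining coefficients are summable by \eqref{erlang}. Hence $\xi_i-\xi_i^\circ$, and for second-order agents also $v_i-\dot x_i^\circ$, are bounded independently of the network.
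\end{remark}

\section{Worst-Case Examples}\label{sec5}

A lower bound on $\Gamma_i$ would not show that Theorems \ref{thm1} and \ref{thm2} are sharp, because $z$ is generated by the closed loop. We therefore construct actual closed-loop solutions. In this section there are no delays, the regressors are scalar, and
\begin{equation}\label{data}
b_j=\theta_j=1,\qquad\hat\theta_j(0)=\zeta_j(0)=0 .
\end{equation}
The letters $c,C$ denote positive constants that depend only on the design constants.

\subsection{Realization of a prescribed motion}
Given $\bar x$ and smooth functions $x_j$ on $[0,t_1]$, compute $z_j,e_j,h_j$ from their definitions. Put $w_j=\dot x_j$ in the first-order case and $w_j=\ddot x_j$ in the second-order case, so that $h_j=\dot e_j-w_j$. Let $q_j=|w_j|+|h_j|+\nu|e_j|$.

\begin{lemma}\label{realize}
Suppose that for each $j$
\begin{description}
\item[i)] the state curve, $x_j(t)$ or $(x_j(t),\dot x_j(t))$ according to the order, is injective with nonvanishing derivative on $[0,t_1]$;
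\item[ii)] $\int_0^{t_1}|e_j|q_j\,dt<1/(8+8\gamma)$.
\end{description}
Then there are smooth time-invariant regressors with $|\phi_j|\le3\max q_j$ for which the given motion solves the closed loop with the data \eqref{data} on $[0,t_1]$.
\end{lemma}

\begin{proof}
Omit the index $j$ and solve, from zero initial values,
\[
\dot{\hat\theta}=\gamma\varphi e,\qquad\dot\zeta=e(\hat\theta\varphi+h+\nu e),\qquad
\varphi:=\frac{w-\mathcal N(\zeta)(h+\nu e)}{1+\mathcal N(\zeta)\hat\theta}.
\]
As long as $|\hat\theta|,|\zeta|\le1/2$, we have $|\varphi|\le2q$, $|\dot{\hat\theta}|\le2\gamma|e|q$ and $|\dot\zeta|\le2|e|q$. By ii), both variables stay in $[-1/4,1/4]$, so a smooth solution exists on $[0,t_1]$. The definition of $\varphi$ says that
\[
w=\mathcal N(\zeta)(\hat\theta\varphi+h+\nu e)+\varphi ,
\]
which is the plant equation with regressor value $\varphi(t)$. By i), the state curve is a compact embedded arc. Hence $\varphi$ is a smooth function on this arc and extends to a smooth function $\phi$ of the state. A cutoff near the arc gives the stated bound.
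\end{proof}

\subsection{A growing pulse}
Consider a graph with $d_j\le3/4$. Suppose that a vector $T=(T_j)$ with nonnegative entries and maximum $T_*$, and a number $\Delta\ge1$, satisfy
\begin{equation}\label{arrival}
\rho(LT)_j=1\ \text{ if }T_j>0,\qquad|T_j-T_k|\le\Delta\ \text{ if }a_{jk}>0,\qquad T_*\ge\Delta^2 .
\end{equation}
We construct a pulse that reaches agent $j$ at time $t_0+T_j$ and grows as it travels. Its width is $\sigma=\Delta\sqrt{T_*}$. With $\psi(\kappa)=e^{-\kappa^2/2}$, $g(\tau)=(1+\tau^2)/T_*$ and $0<\epsilon\le1$, let
\[
G(t,\tau)=\epsilon\sigma^{-1/2}g(\tau)\,\psi\Big(\frac{t-t_0-\tau}\sigma\Big),\qquad y_j(t)=G(t,T_j).
\]
The choice $x=\dot y$, $\bar x=-\rho Ly(0)$ gives
\begin{equation}\label{zy}
z=\dot y+\rho Ly .
\end{equation}
Put $\kappa_j=(t-t_0-T_j)/\sigma$ and $E_j=\sigma^{-1/2}e^{-|\kappa_j|}$. Then $\int_{\mathbb R}E_j^2dt=1$ and $\int_{\mathbb R}E_jdt=2\sqrt\sigma$. Taylor's formula in $\tau$ turns \eqref{zy} into
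\[
z_j=\big(1-\rho(LT)_j\big)\dot y_j+\rho(LT)_j\,\epsilon\sigma^{-1/2}g'(T_j)\psi(\kappa_j)+R_j .
\]
On $[0,T_*]$ we have $g\le2T_*$, $0\le g'\le2$ and $g''=2/T_*$. The argument of $\psi$ changes by at most one across an edge. Hence the remainder satisfies
\[
|R_j|\le C\epsilon E_j\,\Delta^2\Big(\frac1{T_*}+\frac1\sigma+\frac{T_*}{\sigma^2}\Big)\le3C\epsilon E_j .
\]
If $T_j>0$, the first term of $z_j$ vanishes and the second is at most $C\epsilon E_j$. If $T_j=0$, the second term vanishes, while $|\dot y_j|\le C\epsilon E_j/\sigma$ and $|(LT)_j|\le\sigma$. Differentiation in $t$ only replaces $\psi$ by $\psi'/\sigma$ in this computation. Using also $g\le2\sigma^2$, we obtain
\begin{equation}\label{envelope}
|z_j|+|\dot z_j|+|\ddot z_j|+|\ddot y_j|+|y_j^{(3)}|\le C\epsilon E_j .
\end{equation}
On the other hand, at time $t_1=t_0+T_*+\sigma$ an agent $i$ with $T_i=T_*$ has
\begin{equation}\label{peak}
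|\dot y_i(t_1)|\ge\epsilon e^{-1/2}T_*\sigma^{-3/2}=\epsilon e^{-1/2}\,T_*^{1/4}\Delta^{-3/2}.
\end{equation}

\emph{Second-order agents.} Up to a scaling of the axes, the state curve is $(\psi',\psi'')=(-\kappa,\kappa^2-1)\psi$. Its polar angle has a nonvanishing derivative, since $\psi'\psi'''-(\psi'')^2=-(1+\kappa^2)\psi^2$. The curve never meets the positive vertical axis, so condition i) of Lemma \ref{realize} holds.

By \eqref{envelope}, $|e_j|+q_j\le C\epsilon E_j$ and $\int|e_j|q_j\le C\epsilon^2$. Fix $\epsilon$, depending only on the design constants, so small that condition ii) holds, $3\max q_j<1$ and $|z_j(0)|,|e_j(0)|<1$. As $t_0\to\infty$, the vectors $x(0)$, $\dot x(0)$, $\bar x$ tend to zero, and $|x_i^\circ|\le\max_j|\bar x_j|$. For large $t_0$, Lemma \ref{realize} and \eqref{peak} therefore give a closed loop with
\begin{equation}\label{lower}
\mathcal X\ge c\,T_*^{1/4}\Delta^{-3/2}.
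\end{equation}
Once $t_0$ is fixed, we may add edges of sufficiently small weight $\eta$ and keep the same $y$. Indeed, $\bar x$, the errors \eqref{zy} and their derivatives then change only by $O(\eta)$ on $[0,t_1]$.

\emph{First-order agents.} Here condition i) requires monotone positions, so we superpose a nominal drift. Add one agent, called the hub, and join it to all others by undirected edges of weight $\eta$. Let $L$ and $N$ now refer to the enlarged graph, and put $y_{\rm hub}=0$. Let $m(t)=e^{-\rho Lt}m(0)$, where $m_{\rm hub}(0)=1/(\rho\eta\sqrt\sigma)$ and the other entries of $m(0)$ vanish. For $j\ne{\rm hub}$,
\[
\dot m_j=\sigma^{-1/2}e^{-\rho\eta Nt},\qquad\dot m_{\rm hub}=-(N-1)\dot m_j .
\]
Take $x=m+\dot y$ and $\bar x=m(0)-\rho Ly(0)$. Then \eqref{zy} still holds, and
\[
x-x^\circ=\dot y+\rho e^{-\rho Lt}Ly(0).
\]
We choose first $\epsilon$ small, then $t_0$ large, then $\eta$ small. By \eqref{envelope}, every $j\neq{\rm hub}$ satisfies $\frac12\le\sqrt\sigma\,\dot x_j\le2$ on $[0,t_1]$, and
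\[
\int_0^{t_1}|z_j|q_j\le C\epsilon\sigma^{-1/2}\int_{\mathbb R} E_j+O(\eta)=2C\epsilon+O(\eta).
\]
The hub has strictly negative velocity, $z_{\rm hub}=O(\eta)$, and $q_{\rm hub}$ stays bounded as $\eta\to0$. Thus Lemma \ref{realize} applies, with $\epsilon$ depending only on the design constants and with $|z_j(0)|<1$ for all $j$. So \eqref{lower} holds again.

\subsection{Rings and trees}
On the directed path with agents $0,\dots,n$ and $a_{j,j-1}=1/2$, take $T_j=2j/\rho$ and $\Delta=\max(1,2/\rho)$. For large $n$, \eqref{arrival} holds and \eqref{lower} gives $\mathcal X\ge cn^{1/4}$. The hub makes the graph strongly connected in the first-order case. In the second-order case we close the path into a ring by one weak edge.

Next take the complete binary tree of depth $n$, replace each edge by a path of $\ell$ edges, and give all edges the weight $1/4$. Call the distance from the root the level. For $0\le r<n\ell$, the number of edges between levels $r$ and $r+1$ is $U_r=2^{\lfloor r/\ell\rfloor+1}$. The number of agents of level at most $r$ is $Y_r=1+\sum_{r'<r}U_{r'}$. Let $T$ depend only on the level, vanish at the leaves, and drop by $4Y_r/(\rho U_r)$ from level $r$ to level $r+1$.

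The sum of $\rho(LT)_j$ over a level $r<n\ell$ is $Y_r-Y_{r-1}$, where $Y_{-1}=0$. This is the number of agents on that level, so each term equals one by symmetry. Moreover, $Y_r\le2\ell U_r$ for all $r$, and $Y_r\ge\ell U_r/2$ for $r\ge\ell$. Hence $T_*\ge2(n-1)\ell^2/\rho$, and \eqref{arrival} holds with $\Delta=\ell\max(1,8/\rho)$ once $n$ exceeds a constant. Now \eqref{lower} gives
\begin{equation}\label{tree}
\mathcal X\ge c\,n^{1/4}/\ell .
\end{equation}
For $\ell=1$ this is of order $(\ln N)^{1/4}$.

Finally, let $4/5<\alpha<1$ and $\ell=\lceil n^{(1-\alpha)/\alpha}\rceil$. Since $(1-\alpha)/\alpha<1/4$, the right side of \eqref{tree} tends to infinity. A path of length $r\ge1$ in the tree passes through at most $r/\ell+1$ branching vertices. Also, no sphere in the tree has more than $2^n$ agents, the number of leaves. Thus a sphere of radius $r$ has at most $6\cdot2^{\min(r/\ell,n)}$ agents. Because $\min(r/\ell,n)\le(r/\ell)^\alpha n^{1-\alpha}\le r^\alpha$, these trees have growth $(3,\alpha)$. We have obtained the following converse to Theorems \ref{thm1} and \ref{thm2}.

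\begin{theorem}\label{thm3}
Fix any positive design constants. There are sequences of delay-free closed loops with $N\to\infty$ and smooth time-invariant regressors, satisfying Assumptions \ref{as1}--\ref{as2} with $M=1$, of each of the following kinds:
\begin{description}
\item[i)] for either order of the agents, on strongly connected graphs, with $\mathcal X\ge cN^{1/4}$;
\item[ii)] for either order of the agents, on connected undirected graphs, with $\mathcal X\ge c(\ln N)^{1/4}$;
\item[iii)] for second-order agents and any $\alpha\in(4/5,1)$, on trees of maximum degree three and growth $(3,\alpha)$, with $\mathcal X\to\infty$.
\end{description}
The second-order examples can be chosen with $|\phi_j|\le1$ and with $x(0)$, $v(0)$ and $\bar x$ arbitrarily close to zero.
\end{theorem}

\begin{remark}
Theorem \ref{thm3} is a worst-case statement. Its regressors depend on the agent, the network and the initial data, and no uniform bound on their derivatives is claimed. In the first-order examples the hub starts far from the other agents, which Assumption \ref{as2} permits. The lower bounds concern the law \eqref{ctrl}. They do not apply to designs that impose a common decaying envelope on the errors, such as funnel control \cite{Berger}.
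\end{remark}

\section{Conclusion}\label{sec6}
Under uniform bounds on the in-degrees and the agent data, the worst excursion of the adaptive PI consensus loop has order $N^{1/4}$ on directed graphs, and constant delays do not increase this order. On undirected graphs without delays the order is $(\ln N)^{1/4}$, and the excursion is independent of the size below the growth exponent $4/5$. The endpoint $\alpha=4/5$ and the exact order on undirected graphs with delays remain open.

\end{document}
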